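# A Short Proof of Derivative Convergence for Iterative Processes

Claude

*Autonomous unpublished manuscript*

We give a short proof of Gilbert's theorem on the differentiation of a fixed-point iteration with respect to a parameter. The iteration map is continuously differentiable, the starting point is differentiable in the parameter, and the iterates converge to a point where the Jacobian in the state variable has spectral radius less than one. The convergence is then asymptotically linear, and the derivatives of the iterates tend to the derivative of the limit. After an affine change of variables, both conclusions follow from one mean value inequality. The proof uses no implicit function theorem, no recurrence for the derivatives, and no lemma on perturbed sequences.

Key words: automatic differentiation, contraction, iterative process, Newton's method.

## 1 Introduction

Consider a program that solves an equation $y=\Phi(y,u)$, with parameter $u$, by the iteration

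$$y_{k+1}(u)=\Phi(y_k(u),u),\qquad k\ge 0. \tag{1}$$

Automatic differentiation of this program returns $y_k'(u)$, whereas the quantity of interest is the derivative of the limit $y_*(u)$. These need not be close. For instance, $y_k(u)=ue^{-ku^2}$ tends uniformly to zero although $y_k'(0)=1$; this example, due to Fischer, is discussed in [4]. Gilbert [4, Proposition 1] proved that $y_k'(u)\to y_*'(u)$ for a convergent iteration, provided that $y_0$ is differentiable, $\Phi'$ is Lipschitz continuous, and $\Phi_y'$ has spectral radius less than one at the limit. Linear systems had been treated by Fischer [3]. For extensions to varying iteration maps, secant methods and nonsmooth maps, see [1], [5] and [2], respectively.

The usual proof of derivative convergence has three steps.

(a) The implicit function theorem shows that $y_*$ is differentiable.

(b) Both (1) and the fixed-point equation are differentiated. Subtracting the results gives $d_{k+1}\le\tau d_k+\eta_k$ for the derivative error $d_k$, with $\tau<1$ and $\eta_k\to0$.

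(c) The accumulated effect of the $\eta_k$ is shown to vanish.

This is the plan of [4], and it is still that of the recent account [8, Section 2]. In both, step (c) bounds a convolution sum by means of the Lipschitz hypothesis. That hypothesis is known to be unnecessary; see, for example, [9, Lemma 7]. The shortest version we know carries out (c) by showing that $d_k$ is bounded and then taking upper limits, but it retains all three steps. One can avoid (a) with the fiber contraction theorem of Hirsch and Pugh [6], which is an abstract form of (c), together with a theorem on uniform convergence of derivatives.

The proof in Section 2 has none of the three steps. We subtract an affine function from the iterates, so that the iteration map no longer depends on the parameter to first order. The parameter can then be given an arbitrarily small weight $\varepsilon$ in a maximum norm without spoiling the local contraction constant. Since this norm takes a maximum where (b) takes a sum, no errors accumulate: the bound on the difference quotients shrinks geometrically until it reaches $\varepsilon$, and it stays there. This one bound controls both the derivatives of the iterates and the derivative of their limit.

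The underlying geometric idea is classical. Straightening an invariant subspace and trapping slopes in a thin cone around it is the mechanism of Hadamard's graph transform and of Palis's inclination lemma; see [7, Section 6.2] and [11]. The use of an adapted norm to obtain linear convergence is that of Ostrowski's theorem [10, Section 10.1]. We use none of these theorems. Our contribution is to reduce Gilbert's whole proposition to inequality (5) below, a reduction we have not seen in the literature. The conclusions themselves are not new.

## 2 Safe Iterative Processes from One Inequality

We write $|\cdot|$ for the Euclidean norm and $\rho$ for the spectral radius. Linear maps carry the induced norms. Besides the differentiability of a composition, we need three elementary facts.

* *Adapted norm.* If $\rho(A)<\tau$, then $\|A\|<\tau$ for some vector norm. Indeed, for $\rho(A)<\theta<\tau$ the powers of $A/\theta$ are bounded, and the norm $\|y\|=\sup_{j\ge0}\theta^{-j}|A^jy|$ satisfies $\|Ay\|\le\theta\|y\|$.
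* *Mean value inequality.* A map whose derivative has norm at most $\tau$ on a convex set is $\tau$-Lipschitz on that set.
* *Contraction principle.* If $\tau<1$, a $\tau$-Lipschitz map of a closed ball of $\mathbb R^q$ into itself has a unique fixed point, to which all its orbits converge.

We fix a value $\bar u$ of the parameter. The following statement contains [4, Proposition 1], where in addition $\omega$ is a product, $\Phi'$ is Lipschitz continuous, and $y_0$ is differentiable on an open set.

**Proposition 1.** *Let $\Phi:\omega\to\mathbb R^q$ be continuously differentiable on an open set $\omega\subset\mathbb R^q\times\mathbb R^p$, and let $y_0$ be defined near $\bar u$ and differentiable at $\bar u$. Assume that the points $(y_k(\bar u),\bar u)$ given by (1) lie in $\omega$ and converge to $(\bar y,\bar u)\in\omega$, and that*

$$\rho\big(\Phi_y'(\bar y,\bar u)\big)<\tau<1. \tag{2}$$

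*Then*

(*i*) *there are a norm $\|\cdot\|$ and an index $k_0$ such that $\|y_{k+1}(\bar u)-\bar y\|\le\tau\|y_k(\bar u)-\bar y\|$ for $k\ge k_0$;*

(*ii*) *for every $u$ near $\bar u$, the iterates $y_k(u)$ are defined and converge to the locally unique solution $y_*(u)$ of $y=\Phi(y,u)$; the function $y_*$ is differentiable at $\bar u$, and $y_k'(\bar u)\to y_*'(\bar u)$.*

**Proof.** By continuity, $\Phi(\bar y,\bar u)=\bar y$. Put $A=\Phi_y'(\bar y,\bar u)$ and $B=\Phi_u'(\bar y,\bar u)$. By (2), we can fix a norm with $\|A\|<\tau$ and set $D=(I-A)^{-1}B$. Define

$$z_k(v)=y_k(\bar u+v)-\bar y-Dv,\qquad \Psi(z,v)=\Phi(\bar y+Dv+z,\ \bar u+v)-\bar y-Dv. \tag{3}$$

Then $z_{k+1}(v)=\Psi(z_k(v),v)$ and $z_k(0)\to0$. Each $z_k$, being a finite composition, is defined near $0$ and differentiable at $0$. Since $AD+B-D=0$, we have

$$\Psi(0,0)=0,\qquad \Psi'(0,0)\cdot(z,v)=Az. \tag{4}$$

Let $\varepsilon>0$, and give $\mathbb R^q\times\mathbb R^p$ the norm $\max(\|z\|,\varepsilon|v|)$. By (4), $\Psi'(0,0)$ has norm less than $\tau$, whatever the value of $\varepsilon$. Hence $\Psi'$ has norm at most $\tau$ on a small closed ball $Z\times V$ centered at the origin, and on this ball

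$$\|\Psi(z,v)-\Psi(\tilde z,\tilde v)\|\le\tau\max\big(\|z-\tilde z\|,\ \varepsilon|v-\tilde v|\big). \tag{5}$$

Taking $(\tilde z,\tilde v)=(0,0)$ shows that $\Psi(\cdot,v)$ maps $Z$ into itself for each $v\in V$. Taking $\tilde v=v$ shows that it is a $\tau$-contraction.

Choose $k_0$ with $z_{k_0}(0)$ in the interior of $Z$. As $z_{k_0}$ is differentiable at $0$, there are a constant $M$ and a neighborhood $W\subset V$ of $0$ on which

$$z_{k_0}(v)\in Z,\qquad \|z_{k_0}(v)-z_{k_0}(0)\|\le M|v|.$$

For $v\in W$, the later iterates $z_k(v)$ therefore stay in $Z$ and converge to the unique fixed point $z_*(v)$ of $\Psi(\cdot,v)$ in $Z$. At $v=0$, the contraction gives $\|z_{k+1}(0)\|\le\tau\|z_k(0)\|$ for $k\ge k_0$. This proves (*i*) and the first assertion of (*ii*), with $y_*(\bar u+v)=\bar y+Dv+z_*(v)$.

Next, induction on $k$ with (5) gives

$$\|z_k(v)-z_k(0)\|\le\max\big(\tau^{k-k_0}M,\ \varepsilon\big)\,|v|,\qquad v\in W,\quad k\ge k_0. \tag{6}$$

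For all large $k$, the maximum equals $\varepsilon$. Dividing by $|v|$ and letting $v\to0$, we get $\|z_k'(0)\|\le\varepsilon$ for these $k$. Letting instead $k\to\infty$ in (6), we get $\|z_*(v)-z_*(0)\|\le\varepsilon|v|$ on $W$. Since $\varepsilon$ is arbitrary, and neither the $z_k$ nor their limit depend on it, these two bounds say that $z_k'(0)\to0$ and that $z_*$ is differentiable at $0$ with derivative $0$. By (3), $y_k'(\bar u)\to D=y_*'(\bar u)$. □

In [4], $y_*$ denotes both the limit of the iterates and the implicit function through $(\bar y,\bar u)$. The proof shows that the two coincide near $\bar u$, so (*ii*) holds under either reading. When convergence is assumed only at $\bar u$, the usual proof needs a contraction argument for this identification, in addition to (a)–(c). Here that argument, carried out in a suitable norm, is the entire proof.

## 3 Application to Newton's Method

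Let $F$ be a twice continuously differentiable map from an open subset of $\mathbb R^q\times\mathbb R^p$ to $\mathbb R^q$, and let $\omega$ be the open set where $F_y'$ is invertible. The Newton map

$$\Phi(y,u)=y-F_y'(y,u)^{-1}F(y,u)$$

is continuously differentiable on $\omega$. At a zero $(\bar y,\bar u)\in\omega$ of $F$, the product rule gives

$$A=0,\qquad D=B=-F_y'(\bar y,\bar u)^{-1}F_u'(\bar y,\bar u). \tag{7}$$

Thus (2) holds for every $\tau\in(0,1)$. If $y_0$ is differentiable at $\bar u$, and the Newton iterates at $\bar u$ are defined and converge to $\bar y$, their derivatives converge to $y_*'(\bar u)=D$. This recovers the application in [4, Section 3].

Now let $F$ be only continuously differentiable, with $F(\bar y,\bar u)=0$ and $F_y'(\bar y,\bar u)$ invertible. Freeze the Jacobian by taking

$$\Phi(y,u)=y-F_y'(\bar y,\bar u)^{-1}F(y,u),\qquad y_0\equiv\bar y.$$

The iterates at $\bar u$ are constant and (7) still holds. Proposition 1 then shows that $F(y,u)=0$ has a locally unique solution $y_*(u)$, with derivative $D$ at $\bar u$. So the part of the implicit function theorem that step (a) quotes is itself a special case of what was proved in Section 2.

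## 4 Speed of Convergence

Gilbert's proposition states no rate for the derivatives, but his proof provides a geometric one from the Lipschitz hypothesis. The variables (3) also give this rate, again with no summation.

Assume, in addition to the hypotheses of Proposition 1, that $\Phi'$ is Lipschitz continuous near $(\bar y,\bar u)$, and choose $\sigma$ with $\|A\|<\sigma<\tau$. By (4), there is a constant $L$ such that, for large $k$,

$$\|\Psi_z'(z_k(0),0)\|\le\sigma,\qquad \|\Psi_v'(z_k(0),0)\|\le L\|z_k(0)\|.$$

Set

$$m_k=\max\Big(\|z_k'(0)\|,\ \frac{L}{\tau-\sigma}\|z_k(0)\|\Big).$$

For large $k$, the chain rule gives $\|z_{k+1}'(0)\|\le\sigma m_k+(\tau-\sigma)m_k=\tau m_k$. Together with (*i*), this yields $m_{k+1}\le\tau m_k$, and therefore

$$\|y_k'(\bar u)-y_*'(\bar u)\|=O(\tau^k).$$

The implied constant depends on $y_0'(\bar u)$, which the values $y_k(\bar u)$ do not determine. The practical caution of [4] therefore stands: a stopping test on the iterates alone does not certify their derivatives.
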